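# A Viscosity Algorithm with Nonsmooth and Barrier Kernels for Constrained Generalized Mixed Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Chen, Wen, and Pang studied a viscosity algorithm for a generalized mixed equilibrium problem constrained by variational inequalities, variational inclusions, and countably many fixed point conditions. Their kernel is strongly convex with a Lipschitz derivative, and its resolvent is assumed to be firmly nonexpansive. We show that, in dimension at least two, every non-Euclidean kernel of this class violates the last assumption on some problem. We then add a memory vector and a relaxation to the algorithm and damp its linear term. For consistent problems, we prove strong convergence with any lower semicontinuous convex kernel that is strongly convex on the feasible set and satisfies a standard domain condition. The kernel may be nondifferentiable or infinite at the solution, and paramonotonicity is not required. In this generality the resolvent parameter is constant, the viscosity coefficients are $O(1/n)$, and the relaxation is matched to the growth of the kernel. For barriers of order $t^{-q}$ with $q\ge1$ and viscosity coefficients $1/(n+1)$, the relaxation $n^{-s}$ with $0\le s<1$ succeeds on all problems exactly when $s>q/(q+1)$.

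## 1. Introduction

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $P_C$ is the projection onto $C$. For $\zeta>0$, a mapping $A$ is $\zeta$-inverse strongly monotone ($\zeta$-ism) if $\langle Ax-Ay,x-y\rangle\ge\zeta\|Ax-Ay\|^2$ on its domain. The set $\mathrm{VI}(C,A)$ consists of the points $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. For a maximal monotone mapping $R$, we put $J_{R,\mu}=(I+\mu R)^{-1}$ and $I(B,R)=\{x:0\in Bx+Rx\}$.

The generalized mixed equilibrium problem of Peng and Yao [1] asks for $x\in C$ such that
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1}$$
Its solution set is written $\mathrm{GMEP}(\Theta,\varphi,A)$. We always suppose that $A:H\to H$ is $\zeta$-ism, that $\varphi:C\to\mathbf R$ is convex and lower semicontinuous, and that $\Theta:C\times C\to\mathbf R$ satisfies, for $x,y,z\in C$,

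- (H1) $\Theta(x,x)=0$;
- (H2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (H3) $\limsup_{t\downarrow0}\Theta(x+t(z-x),y)\le\Theta(x,y)$;
- (H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

In 2008, Ceng and Yao [2] approached mixed equilibrium problems through an auxiliary problem built from a differentiable strongly convex function $K$, the *kernel*. For (1), the auxiliary problem at $x\in H$ is to find $z\in C$ with
$$\Theta(z,y)+\varphi(y)-\varphi(z)+\langle Ax,y-z\rangle+\frac1r\langle K'(z)-K'(x),y-z\rangle\ge0,\quad\forall y\in C.\tag{2}$$
When $A=0$, the map $x\mapsto z$ is the resolvent $S_r^{(\Theta,\varphi)}$. We call $K$ *Euclidean* if it is a positive multiple of $\|\cdot\|^2$ plus an affine function. Other kernels are of interest because they can make (2) much easier to solve.

The constraints are as follows. Let $T_1,T_2,\dots$ be nonexpansive mappings on $H$, and let $0<\lambda_j\le b<1$. The associated $W$-mappings are defined by
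$$U_{n,n+1}=I,\qquad U_{n,j}=\lambda_jT_jU_{n,j+1}+(1-\lambda_j)I\quad(j=n,\dots,1),\qquad W_n=U_{n,1}.\tag{3}$$
For $1\le k\le M$ and $1\le i\le N$, let $A_k:C\to H$ be $\zeta_k$-ism, let $B_i:C\to H$ be $\eta_i$-ism, and let $R_i$ be maximal monotone with domain in $C$. Fix $\nu_k\in(0,2\zeta_k)$ and $\mu_i\in(0,2\eta_i)$, and set
$$\begin{aligned}\Delta&=P_C(I-\nu_MA_M)\cdots P_C(I-\nu_1A_1)P_C,\\ \Lambda&=J_{R_N,\mu_N}(I-\mu_NB_N)\cdots J_{R_1,\mu_1}(I-\mu_1B_1)P_C.\end{aligned}\tag{4}$$
We take $\Delta=I$ if $M=0$ and $\Lambda=I$ if $N=0$. Finally, put
$$\Omega_1=\bigcap_j\mathrm{Fix}(T_j)\cap\bigcap_k\mathrm{VI}(C,A_k)\cap\bigcap_iI(B_i,R_i),\qquad\Omega=\Omega_1\cap\mathrm{GMEP}(\Theta,\varphi,A).$$
These hypotheses, together with $\Omega\ne\emptyset$, remain in force throughout.

In 2014, Ceng, Chen, Wen, and Pang [3] combined (2) with Moudafi's viscosity method [4]. Let $f$ be a contraction, and let $V$ be a bounded linear operator with $\langle Vx,x\rangle\ge\bar\gamma\|x\|^2$, where $\bar\gamma\in(1,2)$. With $u_n$ the solution of (2) at $x_n$ (the form given in [3, (146)]), their algorithm is
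$$\begin{aligned}y_n&=\beta_nx_n+\gamma_nW_n\Delta u_n+[(1-\beta_n)I-\gamma_nV]W_n\Lambda u_n,\\x_{n+1}&=\alpha_nf(x_n)+(1-\alpha_n)y_n.\end{aligned}\tag{5}$$
Its target is the point $x^*\in\Omega$ satisfying
$$\langle(I-f)x^*,x-x^*\rangle\ge0,\quad\forall x\in\Omega.\tag{6}$$
Their Theorem 19 states that $x_n\to x^*$ if and only if $\limsup_n\langle(I-V)x^*,x_n-x^*\rangle\le0$. It assumes that $K'$ is Lipschitz continuous, that $S_r^{(\Theta,\varphi)}$ is firmly nonexpansive, and that $\alpha_n(f(x_n)-x_n)\to0$. It also imposes weak semicontinuity and coercivity conditions, and parameter conditions that include $\liminf_n\gamma_n>0$.

This theorem has two limitations. When $\dim H\ge2$, only Euclidean kernels guarantee firm nonexpansiveness (Proposition 11). Moreover, its two equivalent statements hold only if $x^*=0$ (Proposition 12).

For the Euclidean kernel, viscosity methods are now known to converge under the usual conditions $\alpha_n\to0$ and $\sum\alpha_n=\infty$, without variation conditions. See Aoyama and Kohsaka [5] and, for $W$-mappings with convergence rates, Sulaver [6].

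Other kernels have been handled in several ways. Byrne [7] combined different Bregman projections by means of a dominating kernel. Bùi and Combettes [8], Giselsson [9], and Morin, Banert, and Giselsson [10] corrected nonlinear resolvent steps by projections or momentum. Their concrete convergence criteria use Lipschitz continuity of the operator that plays the role of $K'$. Reich and Sabach [11] obtained strong convergence for kernels that are uniformly differentiable on bounded sets.

Solutions on the boundary of $\operatorname{dom}K$ are harder to treat. The proximal results of Burachik and Iusem [12] and of Solodov and Svaiter [13] use paramonotonicity and the axioms of Bregman functions. Pauwels [14] showed that a Legendre function continuous on its compact domain can satisfy these axioms only if the domain is a polytope. Paramonotonicity is avoided in [15, 16] by specially designed distances on polyhedral sets, and in [17] by estimating gap functions at averages. These results do not address the selection problem (6) with the constraints above.

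We prove strong convergence to the solution of (6) without firm nonexpansiveness, differentiability, paramonotonicity, or the Bregman axioms. The kernel may even be infinite at the solution. The weak semicontinuity and coercivity conditions of [3] are dropped, as are its conditions on the generated sequence. Each iteration still solves a single auxiliary problem. To our knowledge, the general case, Theorem 7(a), and the exact threshold in Corollary 10 are new. The smooth case, Theorem 7(b), is closer to [8–10] and is included for comparison with [3].

The algorithm writes $K=\frac\sigma2\|\cdot\|^2+h$ and centers the term coming from $h$ at the previous auxiliary point. This device is in the spirit of the costs-to-move of Attouch, Redont, and Soubeyran [18] and of the subgradient updates of Kiwiel [19]. The proof adds two ingredients. A decreasing relaxation makes the weighted Bregman terms contract, so they never have to be compared with the norm. Finitely many Minty inequalities, incorporated into the Lyapunov function, replace the usual passage to the limit in (2).

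## 2. Preliminaries

**Definition 1.** A proper lower semicontinuous convex function $K:H\to(-\infty,+\infty]$ is a *kernel on $C$ with constant* $\sigma>0$ if

1. $h=K-\frac\sigma2\|\cdot\|^2$ is convex on $C$;
2. $C\subset\overline{\operatorname{dom}K}$ and $C_0:=C\cap\operatorname{int}\operatorname{dom}K\ne\emptyset$.

Fix such a kernel and a point $a_0\in C_0$. By convexity, $x+t(a-x)\in C_0$ whenever $x\in C$, $a\in C_0$, and $0<t\le1$. If $z\in C$ and $g\in\partial K(z)$, then
$$h(y)\ge h(z)+\langle g-\sigma z,y-z\rangle,\quad\forall y\in C.\tag{7}$$
To see this, start from $h(y)-h(z)\ge t^{-1}[h(z+t(y-z))-h(z)]$, apply the subgradient inequality for $K$, and let $t\downarrow0$.

For $y,z\in C$, define
$$\psi_y(z)=\Theta(y,z)+\varphi(z)-\varphi(y)+\langle Ay,z-y\rangle.\tag{8}$$
Each $\psi_y$ is convex and weakly lower semicontinuous on $C$, and it has a continuous affine minorant. Also $\psi_y(y)=0$ and $\psi_y(z)+\psi_z(y)\le0$. A point $p\in C$ solves (1) exactly when $\psi_p\ge0$ on $C$.

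**Lemma 2** (see [20, Chapter 4] and [21]). *The mappings $\Delta,\Lambda,W_n$ are nonexpansive, and there is $c_0>0$ such that each of them, denoted by $T$, satisfies*
$$\|Tx-p\|^2\le\|x-p\|^2-c_0\|x-Tx\|^2,\quad\forall x\in H,\ p\in\Omega_1.\tag{9}$$
*The mappings $W_n$ converge uniformly on bounded sets to a nonexpansive mapping $W$. The set $\Omega_1$ is closed and convex. If*
$$\mathcal R(x):=\|x-\Delta x\|+\|x-\Lambda x\|+\|x-Wx\|,$$
*then $x_j\rightharpoonup x$ and $\mathcal R(x_j)\to0$ imply $x\in\Omega_1$.*

*Proof.* All factors in (4) are averaged. A composition of averaged mappings is averaged, and if the mappings have a common fixed point, its fixed points are exactly their common fixed points. Each $W_n$ is $\lambda_1$-averaged and fixes $\Omega_1$ pointwise. This gives (9).

From (3) we obtain $\|W_{n+1}x-W_nx\|\le2b^{n+1}\|x-p\|$, and $\mathrm{Fix}(W)=\bigcap_j\mathrm{Fix}(T_j)$ by [21]. Hence $\Omega_1=\mathrm{Fix}(\Delta)\cap\mathrm{Fix}(\Lambda)\cap\mathrm{Fix}(W)$, which is closed and convex. The last assertion is the demiclosedness principle. $\square$

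**Lemma 3.** *For every $w\in H$ and $r>0$, there are $z\in C$ and $g\in\partial K(z)$ such that*
$$\Theta(z,y)+\varphi(y)-\varphi(z)+\frac1r\langle g-w,y-z\rangle\ge0,\quad\forall y\in C.$$

*Proof.* The bifunction $\Theta_1(z,y)=\Theta(z,y)+\varphi(y)-\varphi(z)$ satisfies (H1)–(H4). Define a monotone operator by
$$Qz=\{v:\Theta_1(z,y)\ge\langle v,y-z\rangle\ \ \forall y\in C\}\quad(z\in C),\qquad Qz=\emptyset\quad(z\notin C).$$
Under (H1)–(H4), for each $x\in H$ and $t>0$ there is $z\in C$ with $(x-z)/t\in Qz$; see [22, Lemma 2.12]. Thus $Q$ is maximal monotone by Minty's theorem.

Let $z_t$ be this point for $x=a_0$. Testing with $y=a_0$ and using an affine minorant of $\Theta_1(a_0,\cdot)$, we find a constant $c$ such that
$$\|z_t-a_0\|^2\le t\Theta_1(z_t,a_0)\le-t\Theta_1(a_0,z_t)\le tc(1+\|z_t-a_0\|).$$
Hence $z_t\to a_0$ as $t\downarrow0$. The domain of $Q$ therefore meets $\operatorname{int}\operatorname{dom}K$, which is the interior of the domain of $\partial K$.

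By Rockafellar's sum theorem [23], $\partial K+rQ$ is maximal monotone. It is strongly monotone by (7), and hence surjective [20, Chapter 22]. The inclusion $w\in\partial K(z)+rQz$ is the assertion. $\square$

The next result is Minty's lemma with the test points restricted to $C_0$.

**Lemma 4.** *A point $x\in C$ solves (1) if and only if $\psi_a(x)\le0$ for all $a\in C_0$. In particular, $\Omega$ is closed and convex.*

*Proof.* Necessity follows from $\psi_a(x)\le-\psi_x(a)$. Conversely, let $a\in C_0$ and $x_t=x+t(a-x)\in C_0$, where $0<t\le1$. Then
$$0=\psi_{x_t}(x_t)\le(1-t)\psi_{x_t}(x)+t\psi_{x_t}(a)\le t\psi_{x_t}(a).$$
Divide by $t$ and let $t\downarrow0$. By (H3), the lower semicontinuity of $\varphi$, and the continuity of $A$, we get $\psi_x(a)\ge0$. For any $y\in C$, it follows that
$$0\le\psi_x(y+t(a_0-y))\le(1-t)\psi_x(y)+t\psi_x(a_0).$$
Letting $t\downarrow0$ gives $\psi_x(y)\ge0$. $\square$

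We now obtain approximate multipliers. The separation argument is that of Fan, Glicksberg, and Hoffman [24].

**Lemma 5.** *Let $\ell$ be a continuous affine function with $\ell\le0$ on $\Omega$. Let $B$ be a closed ball meeting $\Omega$, and let $\varepsilon>0$. There are finitely many points $a_j\in C_0$ and numbers $\xi_j,c\ge0$ such that*
$$\ell(x)\le\varepsilon+\sum_j\xi_j\psi_{a_j}(z)+c\big(\|x-z\|^2+\mathcal R(x)^2\big),\quad\forall x\in B,\ z\in C.\tag{10}$$

*Proof.* The set $B'=B\cap C\cap\Omega_1$ is convex and weakly compact. By Lemma 4, no point of $B'$ satisfies $\varepsilon-\ell\le0$ together with all the inequalities $\psi_a\le0$, $a\in C_0$. By compactness and weak lower semicontinuity, there are $a_1,\dots,a_J\in C_0$ and $d>0$ such that
$$\max\{\varepsilon-\ell,\psi_{a_1},\dots,\psi_{a_J}\}\ge d\quad\text{on }B'.$$
The vectors in $\mathbf R^{J+1}$ that dominate $(\varepsilon-\ell(x),\psi_{a_1}(x),\dots,\psi_{a_J}(x))$ for some $x\in B'$ form a convex set disjoint from $(-\infty,d)^{J+1}$. Separation gives weights $w_j\ge0$ with sum one such that
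$$w_0(\varepsilon-\ell)+\sum_{j\ge1}w_j\psi_{a_j}\ge d\quad\text{on }B'.$$
Evaluation at a point of $B\cap\Omega$ shows that $w_0>0$. With $\xi_j=w_j/w_0$ and $\Psi=\sum_{j\ge1}\xi_j\psi_{a_j}$, we have $\ell<\varepsilon+\Psi$ on $B'$.

Suppose that, for each $n$, inequality (10) with $c=n$ fails at some $(x_n,z_n)\in B\times C$. An affine minorant of $\Psi$ then yields a constant $c'$ with
$$n\big(\|x_n-z_n\|^2+\mathcal R(x_n)^2\big)\le c'(1+\|x_n-z_n\|).$$
Thus $x_n-z_n\to0$ and $\mathcal R(x_n)\to0$. Along a subsequence, $x_n$ and $z_n$ converge weakly to a common point $x$, which lies in $B'$ by Lemma 2. Weak lower semicontinuity gives $\ell(x)\ge\varepsilon+\Psi(x)$, a contradiction. $\square$

**Lemma 6** (cf. [25]). *Suppose that $E_{n+1}\le(1-s_n)E_n+cs_n$ for large $n$, where $s_n\in[0,1]$ and $\sum s_n=\infty$. Then $\limsup_nE_n\le c$.*

*Proof.* Iterate $E_{n+1}-c\le(1-s_n)(E_n-c)$. $\square$

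## 3. Main Results

Given $x_1,m_0\in H$, the algorithm chooses at step $n$ points $z_n\in C$ and $g_n\in\partial K(z_n)$ satisfying the first line below, and then performs the remaining updates:
$$\begin{aligned}
&\Theta(z_n,y)+\varphi(y)-\varphi(z_n)+\langle Ax_n,y-z_n\rangle+\frac1{r_n}\langle g_n-\sigma x_n-m_{n-1},y-z_n\rangle\ge0,\quad\forall y\in C,\\
&m_n=g_n-\sigma z_n,\qquad u_n=x_n+\theta_n(z_n-x_n),\qquad V_n=I+\delta_n(V-I),\\
&y_n=\beta_nx_n+\gamma_nW_n\Delta u_n+[(1-\beta_n)I-\gamma_nV_n]W_n\Lambda u_n,\\
&x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n.
\end{aligned}\tag{11}$$
Lemma 3 shows that such a choice is always possible. The first line is (2) with $K'(x_n)$ replaced by $\sigma x_n+m_{n-1}$, so $x_n$ need not belong to $\operatorname{dom}K$. For $K=\frac12\|\cdot\|^2$, $\sigma=1$, $m_0=0$, and $\theta_n=\delta_n=1$, scheme (11) is (5).

**Theorem 7.** *Under the standing hypotheses, let $K$ be a kernel on $C$ with constant $\sigma$. Let $f:H\to H$ be a $\rho$-contraction, where $0\le\rho<1$, and let $V$ be bounded and linear with $\langle Vx,x\rangle\ge\|x\|^2$. For $\tau\ge0$, put $F=I-f+\tau(V-I)$, and let $x^*\in\Omega$ be the unique solution of*
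$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in\Omega.\tag{12}$$
*Let $\alpha_n,\theta_n\in(0,1]$, $\beta_n\in[0,1)$, $\gamma_n,\delta_n\in[0,1]$, and $r_n>0$. Put $\omega_n=(1-\beta_n)\theta_n$ and $t_n=\alpha_n/\omega_n$. Assume that*

- *(i) $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\gamma_n\delta_n/\alpha_n\to\tau$;*
- *(ii) $\liminf_n\gamma_n>0$ and $\limsup_n(\beta_n+\gamma_n)<1$;*
- *(iii) $\liminf_nr_n>0$ and $\limsup_n\big(\frac{r_n}{4\zeta\sigma}+\frac{\theta_n}2\big)<1$.*

*Assume also one of the following.*

*(a) The sequence $r_n\equiv r$ is constant, and $t_n\to0$. There are $\kappa_1,\kappa_2>0$ such that, for large $n$,*
$$t_n\le t_{n-1},\qquad\kappa_1\alpha_n\le1-\frac{\omega_n}{\omega_{n-1}}\le\kappa_2\alpha_n.$$
*Moreover,*
$$\limsup_{n\to\infty}\ \omega_nK\big(x^*+\varepsilon t_n(a_0-x^*)\big)\le0,\quad\forall\varepsilon>0.\tag{13}$$

*(b) The kernel $K$ is finite and $\sigma$-strongly convex on $H$ and has a Lipschitz continuous derivative. The sequence $\{\omega_n\}$ is nonincreasing with a positive limit.*

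*Then every sequence $\{x_n\}$ generated by (11) converges strongly to $x^*$.*

For $\tau=0$, problem (12) is (6). The conditions in (a) imply $\omega_n\to0$, so (13) is automatic when $K(x^*)<\infty$. They also force $\alpha_n=O(1/n)$. Corollary 8 shows that they can be met for every kernel. We do not assert convergence of the auxiliary points $z_n$.

*Proof.* The mapping $F$ is Lipschitz continuous and $(1-\rho)$-strongly monotone, so $x^*$ is well defined. Dividing $K$, $g_n$, $m_n$, and $r_n$ by $\sigma$, we may suppose that $\sigma=1$. Put
$$e_n=\tfrac12\|x_n-x^*\|^2,\qquad\ell(x)=\langle Fx^*,x^*-x\rangle,$$
$$L_n(y)=h(z_n)+\langle m_n,y-z_n\rangle,\qquad D_n=h-L_n,\qquad d_n=D_{n-1}(z_n)\quad(n\ge2).$$
Then $\ell\le0$ on $\Omega$. By (7), $D_n\ge0$ on $C$ and $d_n\ge0$. The affine functions $L_n$ are finite everywhere, even if $h(x^*)=\infty$. In both cases, $t_n\to0$.

All estimates below are for sufficiently large $n$. The letter $c$ denotes varying constants independent of $n$. We proceed in six steps.

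*Step 1. For every $y\in C$,*
$$\begin{aligned}\langle z_n-x_n,x_n-y\rangle+\Big(1-\frac{r_n}{4\zeta}\Big)\|z_n-x_n\|^2+r_n\psi_y(z_n)&\le\langle m_n-m_{n-1},y-z_n\rangle\\&=(L_n-L_{n-1})(y)-d_n.\end{aligned}\tag{14}$$

Since $A$ is $\zeta$-ism,
$$\langle Ax_n-Ay,y-z_n\rangle\le-\zeta\|Ax_n-Ay\|^2+\|Ax_n-Ay\|\,\|x_n-z_n\|\le\frac{\|x_n-z_n\|^2}{4\zeta}.$$
Together with (H2), this gives
$$\Theta(z_n,y)+\varphi(y)-\varphi(z_n)+\langle Ax_n,y-z_n\rangle\le-\psi_y(z_n)+\frac{\|x_n-z_n\|^2}{4\zeta}.$$
Insert this bound and $g_n=z_n+m_n$ into the first line of (11) to obtain the inequality in (14). The equality holds because $L_n-L_{n-1}$ has gradient $m_n-m_{n-1}$ and takes the value $d_n$ at $z_n$. In particular, by (iii),
$$r_n\psi_y(z_n)-\|z_n-x_n\|\,\|x_n-y\|\le\langle m_n-m_{n-1},y-z_n\rangle\le(L_n-L_{n-1})(y).\tag{15}$$

*Step 2. We estimate one iteration.* Set $v_n=W_n\Delta u_n$, $w_n=W_n\Lambda u_n$, and
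$$\bar y_n=\beta_nx_n+\gamma_nv_n+(1-\beta_n-\gamma_n)w_n.$$
Define
$$\begin{aligned}G_n={}&\omega_n\big(\|z_n-x_n\|^2+d_n\big)+\|u_n-\Delta u_n\|^2+\|\Delta u_n-v_n\|^2\\&+\|u_n-\Lambda u_n\|^2+\|\Lambda u_n-w_n\|^2.\end{aligned}$$
We claim that, for some $c_1>0$,
$$e_{n+1}\le\big(1-(1-\rho)\alpha_n\big)e_n+\omega_n(L_n-L_{n-1})(x^*)-c_1G_n+\alpha_n\ell(x_n)+o(\alpha_n).\tag{16}$$

By (ii), $\theta_n^2\le c\,\omega_n$. Hence $u_n$, $\Delta u_n$, $\Lambda u_n$, $v_n$, $w_n$, and $\bar y_n$ all lie within $c\sqrt{G_n}$ of $x_n$. Nonexpansiveness and the definition of $G_n$ give
$$\mathcal R(x_n)\le c\sqrt{G_n}+\|W_nx_n-Wx_n\|,\qquad\alpha_n\|z_n-x_n\|^2\le t_nG_n.\tag{17}$$
Apply (14) with $y=x^*$. Since $\psi_{x^*}(z_n)\ge0$,
$$\tfrac12\|u_n-x^*\|^2\le e_n+\theta_n\Big[(L_n-L_{n-1})(x^*)-d_n-\Big(1-\frac{r_n}{4\zeta}-\frac{\theta_n}2\Big)\|z_n-x_n\|^2\Big].$$
The convexity of $\|\cdot\|^2$, inequality (9), and conditions (ii) and (iii) now give $c_1>0$ such that
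$$\tfrac12\|\bar y_n-x^*\|^2\le e_n+\omega_n(L_n-L_{n-1})(x^*)-2c_1G_n.\tag{18}$$

Next, $x_{n+1}=\bar y_n-\alpha_nF_n$, where
$$F_n=\bar y_n-f(x_n)+\tau_n(V-I)w_n,\qquad\tau_n=\frac{(1-\alpha_n)\gamma_n\delta_n}{\alpha_n}\to\tau.$$
Consequently,
$$\|F_n-Fx_n\|\le c\sqrt{G_n}+c|\tau_n-\tau|\sqrt{1+e_n},\qquad\|F_n\|\le c\big(\sqrt{G_n}+\sqrt{1+e_n}\big).$$
Expand $\frac12\|\bar y_n-x^*-\alpha_nF_n\|^2$ and use
$$2\alpha_n\sqrt{G_n(1+e_n)}\le\alpha_n^{1/2}G_n+\alpha_n^{3/2}(1+e_n).$$
This yields
$$e_{n+1}\le\tfrac12\|\bar y_n-x^*\|^2-\alpha_n\langle Fx_n,x_n-x^*\rangle+o(1)G_n+o(\alpha_n)(1+e_n).$$
No bound on the iterates has been used here. Since $\langle Fx_n,x_n-x^*\rangle\ge2(1-\rho)e_n-\ell(x_n)$, inequality (16) follows from (18).

*Step 3. There are $\kappa,c_2>0$ with the following property. For every sufficiently small $\varepsilon>0$, some eventually nonnegative sequence $\{X_n\}$ satisfies*
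$$e_{n+1}+X_n\le(1-\kappa\alpha_n)(e_n+X_{n-1})-\frac{c_1}2G_n+\alpha_n\ell(x_n)+c_2\varepsilon\alpha_n.\tag{19}$$

Suppose first that (a) holds. Since $\omega_n\to0$, adding a constant to $K$ affects neither the iterates nor (13). We may therefore assume that $h(a_0)=0$, so that $L_n(a_0)\le0$. Define
$$P_n=\omega_n\big[L_n(x^*)+\varepsilon t_nL_n(a_0)\big]=\omega_n(1+\varepsilon t_n)L_n(p_n),\qquad p_n=\frac{x^*+\varepsilon t_na_0}{1+\varepsilon t_n}.$$
Once $\varepsilon t_n\le1$, inequality (7) and convexity give
$$L_n(p_n)\le K(p_n)\le\max\Big\{K\big(x^*+\tfrac\varepsilon2t_n(a_0-x^*)\big),\,K(a_0)\Big\}.$$
By (13), $\limsup_nP_n\le0$. Thus $X_n:=\varepsilon-P_n$ is eventually nonnegative.

Put $q_n=\omega_n/\omega_{n-1}$. Since $t_n\le t_{n-1}$ and $L_{n-1}(a_0)\le0$,
$$\begin{aligned}\omega_n(L_n-L_{n-1})(x^*)+\varepsilon\alpha_n(L_n-L_{n-1})(a_0)&\le P_n-q_nP_{n-1}\\&=q_nX_{n-1}-X_n+(1-q_n)\varepsilon\\&\le(1-\kappa_1\alpha_n)X_{n-1}-X_n+\kappa_2\varepsilon\alpha_n.\end{aligned}$$
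By (15) and an affine minorant of $\psi_{a_0}$,
$$(L_n-L_{n-1})(a_0)\ge-c\big(1+e_n+\|z_n-x_n\|^2\big).$$
Hence there is $c_3>0$, independent of $\varepsilon$, such that
$$\omega_n(L_n-L_{n-1})(x^*)\le(1-\kappa_1\alpha_n)X_{n-1}-X_n+c_3\varepsilon\alpha_n\big(1+e_n+\|z_n-x_n\|^2\big).$$
Insert this into (16) and use (17). For $\varepsilon\le(1-\rho)/(2c_3)$, we obtain (19) with $\kappa=\min\{\kappa_1,(1-\rho)/2\}$ and $c_2=c_3+1$.

Suppose now that (b) holds. Then $h$ is convex on $H$, $m_n=h'(z_n)$, and $h'$ has a Lipschitz constant $\nu>0$. The standard inequalities for such functions [20, Theorem 18.15] and $\inf_n\omega_n>0$ give
$$D_n(x^*)\le\frac\nu2\|z_n-x^*\|^2\le c(e_n+G_n),\qquad\|m_n-m_{n-1}\|^2\le2\nu d_n\le cG_n.\tag{20}$$
Put $X_n=\omega_nD_n(x^*)\ge0$. The equality in (14) shows that
$$D_{n-1}(x^*)=D_n(x^*)+\langle m_n-m_{n-1},x^*-z_n\rangle+d_n.$$
Thus $X_{n-1}\le c_3(e_n+G_n)$ for some $c_3\ge1$. Let $\kappa=(1-\rho)/(2c_3)$. Since $\omega_n\le\omega_{n-1}$,
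$$\omega_n(L_n-L_{n-1})(x^*)\le X_{n-1}-X_n\le(1-\kappa\alpha_n)X_{n-1}-X_n+\frac{1-\rho}2\alpha_n(e_n+G_n).$$
Together with (16), this proves (19) with $c_2=1$.

*Step 4. The sequence $\{x_n\}$ is bounded.* Fix one admissible $\varepsilon$ in (19), and use $\ell(x_n)\le\frac\kappa2e_n+c$. Then
$$e_{n+1}+X_n\le\Big(1-\frac\kappa2\alpha_n\Big)(e_n+X_{n-1})+c\alpha_n,$$
and Lemma 6 applies. Let $B$ be a closed ball containing $x^*$ and all the points $x_n$.

*Step 5. For every $\varepsilon>0$, some nonnegative sequence $\{Y_n\}$ satisfies*
$$\alpha_n\ell(x_n)\le(1-\kappa\alpha_n)Y_{n-1}-Y_n+3\varepsilon\alpha_n+\frac{c_1}2G_n.\tag{21}$$

In this step, $c$ may depend on $\varepsilon$. Take $a_j$ and $\xi_j$ from Lemma 5, and write $\Psi=\sum_j\xi_j\psi_{a_j}$. By (10), (17), and the uniform convergence of $W_n$ on $B$,
$$\alpha_n\ell(x_n)\le2\varepsilon\alpha_n+\alpha_n\Psi(z_n)+o(1)G_n.\tag{22}$$

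In case (a), put
$$Y_n=\frac{\alpha_n}r\sum_j\xi_jD_n(a_j).$$
This is finite and nonnegative because $a_j\in C_0$. Inequality (15) gives
$$\alpha_n\Psi(z_n)\le\frac{\alpha_n}{\alpha_{n-1}}Y_{n-1}-Y_n+c\alpha_n\|z_n-x_n\|.$$
Here $\alpha_n/\alpha_{n-1}=q_nt_n/t_{n-1}\le1-\kappa\alpha_n$. By Young's inequality and (17), the last term is at most $\varepsilon\alpha_n+ct_nG_n$. Thus (22) implies (21).

In case (b), inequalities (15) and (20), together with $\liminf_nr_n>0$, give
$$\Psi(z_n)\le c\big(\sqrt{G_n}+G_n\big)\le\varepsilon+cG_n.$$
Hence (21) holds with $Y_n=0$.

*Step 6. We conclude that $x_n\to x^*$.* Put $E_n=e_n+X_{n-1}+Y_{n-1}$. By (19) and (21),
$$E_{n+1}\le(1-\kappa\alpha_n)E_n+(c_2+3)\varepsilon\alpha_n.$$
Lemma 6 yields $\limsup_ne_n\le(c_2+3)\varepsilon/\kappa$. Since $c_2$ and $\kappa$ do not depend on $\varepsilon$, we have $e_n\to0$. $\square$

In the two corollaries, we use the parameters
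$$\alpha_n=\frac1{n+1},\qquad\beta_n=\delta_n=0,\qquad\gamma_n=\frac12,\qquad r_n=r\in(0,4\zeta\sigma).\tag{23}$$
Then $\omega_n=\theta_n$, and $x^*$ is the solution of (6).

**Corollary 8.** *Let the data be as in Theorem 7, with parameters (23). Let $k:(0,1]\to[0,\infty)$ be nonincreasing and satisfy $K(x^*+t(a_0-x^*))\le k(t)$.*

1. *If $k(t)=o(1/t)$ as $t\downarrow0$, then $x_n\to x^*$ for $\theta_n=n^{-1/2}$. This covers every kernel with $K(x^*)<\infty$.*
2. *For any such $k$, there is a sequence $\{\theta_n\}$, depending only on $k$, for which $x_n\to x^*$.*

*A function $k$ with the stated properties always exists. If $C$ is compact, it can be chosen to depend only on $K$, $C$, and $a_0$.*

*Proof.* In the first case, $t_n=\sqrt n/(n+1)$ decreases to zero and $1-\theta_n/\theta_{n-1}\sim1/(2n)$. Also $\theta_nk(\varepsilon t_n)\to0$ for every $\varepsilon>0$. Theorem 7(a) applies.

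In the second case, put $t_1=1$. For $n\ge2$, set
$$t_n=\begin{cases}t_{n-1}\sqrt{1-\alpha_n},&\text{if }k(t_{n-1}^2/2)\le n^{1/4},\\t_{n-1},&\text{otherwise},\end{cases}$$
and let $\theta_n=\alpha_n/t_n$. If $\inf_nt_n$ were positive, the first alternative would occur for all large $n$, forcing $t_n\to0$. Hence $t_n\downarrow0$.

After the first alternative has occurred once, we always have $k(t_n^2)\le n^{1/4}$. Moreover, $t_n\ge\sqrt{2/(n+1)}$, so $\theta_n\le(n+1)^{-1/2}$. Since $t_n^2\le\varepsilon t_n$ eventually, (13) follows. Finally, $\theta_n/\theta_{n-1}$ equals $1-\alpha_n$ or $\sqrt{1-\alpha_n}$. Thus (a) holds with $\kappa_1=1/2$ and $\kappa_2=1$.

By convexity, one may always take $k(t)=\max\{0,K(a_0),K(x^*+t(a_0-x^*))\}$. This function is bounded if $K(x^*)<\infty$. If $C$ is compact, take instead the maximum of $\max\{K,0\}$ on $(1-t)C+ta_0$. These sets shrink as $t$ increases, and they are compact subsets of $\operatorname{int}\operatorname{dom}K$, where $K$ is continuous. $\square$

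*Remark 9.* The single choice $\theta_n=n^{-1/2}$ covers the following kernels:

- every finite continuous strongly convex function on $H$, differentiable or not;
- the entropy $\sum_ix_i\log x_i$ on the simplex and $\operatorname{tr}(X\log X)$ on the density matrices;
- $-\sqrt{1-\|x\|^2}$ on the closed unit ball of $H$;
- $-\sum_i\log x_i$ on the simplex and $-\log\det X$ on the density matrices, for which $k(t)=O(\log(1/t))$.

In the last three items one can take $\sigma=1$, and the solution may lie on the boundary of $\operatorname{dom}K$.

For power barriers and power relaxations, the threshold given by (13) is exact.

**Corollary 10.** *Let $q\ge1$ and $0\le s<1$. Use the parameters (23) and $\theta_n=n^{-s}$. Then $x_n\to x^*$ for all data as in Theorem 7 satisfying $K(x^*+t(a_0-x^*))=O(t^{-q})$ if and only if*
$$s>\frac q{q+1}.$$

*Proof.* Put $p=q/(q+1)$. If $s>p$, then $t_n\sim n^{s-1}$ eventually decreases to zero, $1-\theta_n/\theta_{n-1}\sim s/n$, and $\theta_nt_n^{-q}\to0$. Theorem 7(a) applies.

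Let $s\le p$. In $H=\mathbf R^2$, write $x=(x',x'')$ and take $C=\{x''\ge0\}$. Let $\sigma=1$ and $K=\frac12\|\cdot\|^2+h$, where
$$h(x)=\Big(\frac{1+(x')^2}{x''}\Big)^q\quad(x''>0),\qquad h(x)=+\infty\quad(x''\le0).$$
This function is convex and lower semicontinuous. Take $\Theta=0$, $A=0$, $\varphi(x)=x''$, $M=N=0$, $T_j=V=I$, and $f\equiv(1,0)$. Then $\Omega=\{x''=0\}$ and $x^*=(1,0)$. The growth assumption holds with $a_0=(1,1)$.

Suppose that $x_n\to x^*$, so that $\xi_n:=n(x_n-x^*)=o(n)$. Scheme (11) gives $z_n-x_n=n^{s-1}(\xi_{n+1}-\xi_n)$. Summation by parts yields
$$\sum_{j=1}^n(z_j-x_j)=n^{s-1}\xi_{n+1}-\xi_1+\sum_{j=2}^n\big[(j-1)^{s-1}-j^{s-1}\big]\xi_j=o(n^p).\tag{24}$$
Since $z_n\in\operatorname{int}C$, the first line of (11) reduces to $m_n=m_{n-1}-(z_n-x_n)-(0,r)$. Therefore $m_n'=o(n^p)$ and $m_n''\sim-rn$.

On the other hand, $m_n=\nabla h(z_n)$, and differentiation gives
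$$\frac{|m_n'|}{|m_n''|^p}=\frac{2q^{1-p}|z_n'|}{(1+(z_n')^2)^{1/(q+1)}}\ge\frac{2|z_n'|}{\sqrt{1+(z_n')^2}}.$$
The left side tends to zero, so $z_n'\to0$. Then $z_n'-x_n'\to-1$, which contradicts (24) because $p<1$. $\square$

The case $s=0$ shows that the relaxation cannot be omitted for general kernels. The next result shows that the memory cannot be omitted either, even for smooth kernels.

**Proposition 11.** *Let $\dim H\ge2$, and let $K:H\to\mathbf R$ be differentiable, strongly convex, and not Euclidean. There are data with $\Omega\ne\emptyset$, $A=0$, $V=I$, and $f$ constant such that*

1. *$S_r^{(\Theta,\varphi)}$ is not nonexpansive for any $r>0$;*
2. *scheme (11), with $K'(x_n)$ in place of $\sigma x_n+m_{n-1}$, has a constant orbit outside $\Omega$ for every choice of $\alpha_n,\beta_n,\gamma_n,\delta_n,\theta_n\in[0,1]$ and $r_n>0$.*

*Proof.* Suppose that $K'(x)-K'(z)=c(x,z)(x-z)$ for all $x\ne z$, with scalars $c(x,z)$. For linearly independent $x$ and $z$, comparison of the pairs $(x,0)$, $(z,0)$, and $(x,z)$ gives $c(x,0)=c(z,0)$. Since $\dim H\ge2$, the function $c(\cdot,0)$ is constant, and $K$ is Euclidean. Hence there are $x$ and $z$ for which $a=K'(x)-K'(z)$ and $x-z$ are linearly independent.

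Set
$$C=\{y:\langle a,y-z\rangle\le0\},\qquad C'=\{y:\langle x-z,y-x\rangle\ge0\}.$$
These half-spaces intersect, and $x\notin C$ by strong convexity. Take $\Theta=0$, $\varphi=0$, $M=N=0$, $f\equiv x$, $\lambda_j=1/2$, $T_1=2P_{C'}-I$, and $T_j=I$ for $j\ge2$. Then $W_n=P_{C'}$, $\Omega=C\cap C'$, and $S_r^{(\Theta,\varphi)}x=z$.

Every $p\in\Omega$ is fixed by the resolvent, whereas
$$\|z-p\|^2\ge\|z-x\|^2+\|x-p\|^2>\|x-p\|^2.$$
This proves the first assertion. Since $P_{C'}$ maps the whole segment $[x,z]$ to $x$, the orbit starting at $x$ is constant. $\square$

We finally explain the factor $\delta_n$ by determining when the undamped scheme (5) converges to a point of $\Omega$. The hypothesis on $u_n$ below is [3, (47)], and the self-adjointness of $V$ is used implicitly in [3, (41)].

**Proposition 12.** *Let $V$ be bounded, linear, and self-adjoint, with $\langle Vx,x\rangle\ge\bar\gamma\|x\|^2$ for some $\bar\gamma>1$. Let $p\in\Omega$, and let (5) hold with parameters in $[0,1]$ and $\|u_n-p\|\le\|x_n-p\|$. Assume that $\liminf_n\gamma_n>0$, $\limsup_n\alpha_n<1$, $\beta_n+\gamma_n\|V\|\le1$ for large $n$, and $\alpha_n(f(x_n)-x_n)\to0$. Then*
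$$x_n\to p\iff\limsup_{n\to\infty}\langle(I-V)p,x_n-p\rangle\le0\iff p=0.$$

*Proof.* Put $s_n=(1-\alpha_n)\gamma_n$, so that $\liminf_ns_n>0$. For large $n$, we have $\|(1-\beta_n)I-\gamma_nV\|\le1-\beta_n-\gamma_n\bar\gamma$. Hence (5) gives
$$x_{n+1}-p=b_n+s_n(I-V)p+o(1),\qquad\|b_n\|\le\big(1-(\bar\gamma-1)s_n\big)\|x_n-p\|.$$
By Lemma 6, $\{x_n\}$ is bounded.

If $x_n\to p$, then $(I-V)p=0$, and so $p=0$. If $p=0$, the limsup condition is trivial. If the limsup condition holds, then the inequality
$$\|x_{n+1}-p\|^2\le\big(1-(\bar\gamma-1)s_n\big)\|x_n-p\|^2+2s_n\langle(I-V)p,x_{n+1}-p\rangle+o(1)$$
and Lemma 6 give $x_n\to p$. $\square$
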